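\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}

\newcommand{\card}[1]{\left|{#1}\right|}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\cad}{c_{\mathrm{ad}}}
\newcommand{\cst}{c_{\mathrm{st}}}
\DeclareMathOperator{\Extract}{\mathsf{Extract}}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\exc}{ex}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{protocol}{Protocol}

\begin{document}

\title{Tight Bounds for Partial Extraction from Invertible Bloom Filters with at Least Three Hash Functions}
\author{Claude}
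\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An overloaded Invertible Bloom Filter (IBF) may still release some of its elements, and Kubjas and Skachek proposed to reconcile sets by repeating this partial extraction. We determine how far this approach can be improved by changing the distribution of the hash values, assuming that different elements are hashed independently. First, if an IBF has $N$ cells and each element uses at most $h$ of them, where $h \ge 3$, then with high probability at most $(\tau_h+o(1))N$ elements are extracted, for every distribution and every number of stored elements. Here $\tau_h$ is the orientability threshold ($\tau_3 \approx 0.918$), and this constant is optimal. The same limit was recently established for full extraction. Its extension to partial extraction is false for $h=2$. Second, consider $k$ rounds of reconciliation, each of which decodes a fresh IBF of the same size and distribution on its own. For fixed $k$, a large set difference and unrestricted $h$, the optimal number of cells per differing element is $a_k$, where $a_1=1$ and $a_{k+1}=a_k-a_k^2/4$. For fixed $h\ge3$ it lies between $a_k$ and $a_k/\tau_h$. Since $ka_k$ increases to $4$, reusing one distribution in many rounds costs a factor of about four in communication.
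\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Background}

In set reconciliation~\cite{MTZ03}, two parties hold sets that differ in $d$ elements, and both wish to learn the union. A standard solution stores the difference in an \emph{Invertible Bloom Filter (IBF)}~\cite{GM11,EGUV11}, a table of $N$ cells in which each element is added to $h$ cells selected by hashing. If the number $f$ of stored elements is below a threshold proportional to $N$, then all of them can be extracted with high probability.

Kubjas and Skachek~\cite{KS20} studied IBFs above this threshold. They bounded from below the probability of extracting a given fraction of the elements. They also proposed an iterative protocol, which sends a freshly hashed IBF of the same size and type in every round, and they bounded its expected number of rounds from above. Their results are guarantees for one particular distribution of the hash values. We ask what the best distribution can do: how many elements can one partial extraction return, and how small can the IBF be if the protocol has to finish in $k$ rounds?

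For \emph{full} extraction the answer is known. Using spatial coupling, Walzer~\cite{Wal21} constructed IBFs that release all their elements at any load $f/N$ below the orientability threshold $\tau_h$, and he conjectured that no distribution does better. Xu et al.~\cite{Xu26} recently proved this conjecture. Related space lower bounds appear in~\cite{KPW26} and, in the language of random access, in~\cite{PLC15}; see~\cite{LM21} for the correspondence between the two settings.

These bounds require that all, or almost all, of the elements are recovered. They do not limit partial extraction, because the extracted elements are selected by their hash values, and so they are not an independent sample. The distinction is real. For $h=2$, full extraction is limited to about $N/2$ elements, yet an overloaded IBF releases about $0.541N$. For $h \ge 3$, we are not aware of an earlier bound that holds for all distributions and all loads and improves on the trivial bound $N$ by a constant factor.

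We prove the following results, assuming throughout that different elements are hashed independently.
\begin{itemize}
\item For $h\ge3$, no IBF with at most $h$ cells per element releases more than $\tau_hN+O(\sqrt{N\log N})$ elements on average, at any load. The probability of exceeding $(\tau_h+\varepsilon)N$ is exponentially small in $N$ (Theorem~\ref{thm:main}). Consequently, the optimal extraction rate at load $\alpha$ is $\min\{1,\tau_h/\alpha\}$ (Corollary~\ref{cor:rate}). The bound also covers Gaussian elimination over any field.
\item Suppose that the number $k$ of rounds is fixed, $d\to\infty$, and each IBF is decoded on its own. If the distribution may change between rounds, the optimal ratio $N/d$ is $1/(k\tau_h)$ for $h \ge 3$ (Theorem~\ref{thm:adaptive}). If it may not, as in~\cite{KS20}, the optimal ratio lies between $a_k$ and $a_k/\tau_h$, where $a_1=1$, $a_{k+1}=a_k-a_k^2/4$, and $a_k\sim 4/k$. It equals $a_k$ when $h$ is unrestricted (Theorem~\ref{thm:stationary}). By comparison, the distribution used in~\cite{KS20} needs a ratio $\Omega(1/\log k)$.
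\end{itemize}

The main new tool is Lemma~\ref{lem:transfer}. It converts a bound on the rank of random matrices into a bound on the number of individually recoverable columns, with no loss in the constant. Its proof uses the sets that form the principal partition of a matroid~\cite{Fuj09}. We also borrow the area theorem of coding theory~\cite{AKB04}, the interpolation method~\cite{Mon05,Mou21}, and the idea of layers with different loads~\cite{ABELS96,EGUV11}.

Section~\ref{sec:IBF} defines the model. Section~\ref{sec:partial} treats a single extraction, and Section~\ref{sec:iterative} treats the iterative protocol. Section~\ref{sec:numerical} lists numerical values of the bounds, and Section~\ref{sec:conclusions} describes what remains open.

\subsection{Notations}

We write $[n]\triangleq\{1,\ldots,n\}$, and ``w.h.p.'' means with probability tending to one. The support of a vector $\bv$ is $\supp\bv$, and its weight is $\card{\supp\bv}$.

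A matrix $X$ is identified with the family of its columns, where equal columns count as different members. Thus $\card{X}$ is the number of columns, and $Z\subseteq X$ is a subfamily. The rank is $r(X)$. The matrices $X-\bx$ and $X+\bv$ are obtained by deleting and by appending one column. A column of $X$ is a \emph{coloop} if it is not in the span of the other columns, or equivalently, if it has coefficient zero in every linear dependence among the columns. The number of coloops is $K(X)$.

\section{Invertible Bloom Filters}
\label{sec:IBF}

Each of the $N$ cells of an IBF holds the number, the sum, and a checksum of the elements assigned to it. The procedure $\Extract()$ looks for a cell with exactly one element, outputs that element, and removes it from all its cells. It repeats this step for as long as possible. We assume that the checksum test never errs. The output does not depend on the order of the steps. If an IBF can be fully extracted, this remains true after some of its elements are deleted.

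A \emph{design} is a probability distribution $\mu$ on the subsets of $[N]$. Every element is assigned to a set of cells drawn from $\mu$, independently of the other elements. The design has \emph{degree at most $h$} if this set always has at most $h$ cells. The hash values of one element may thus be non-uniform and dependent, and their number may vary. The empty set is allowed, so a design may skip elements. The \emph{uniform design} of~\cite{KS20} divides the cells into $h$ equal parts and picks one cell from each part, uniformly and independently.

We denote by $Y_f$ the number of elements that $\Extract()$ outputs when $f$ elements are stored. Following~\cite{KS20}, we call $Y_f/f$ the \emph{extraction rate}.

\section{Partial Extraction}
\label{sec:partial}

\subsection{Problem statement}

Our goal is to find the largest extraction rate among the designs of degree at most $h$. For $0<\beta<1$ and $h\ge3$, define
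\begin{equation}
\varphi(\beta)\triangleq\beta+(1-\beta)\ln(1-\beta)=\sum_{j\ge2}\frac{\beta^j}{j(j-1)} \; ,
\qquad
\tau_h\triangleq\min_{0<\beta<1}\frac{\varphi(\beta)}{\beta^h} \; .
\end{equation}
The function $g(\beta)\triangleq\beta\varphi'(\beta)/\varphi(\beta)$ is the mean of $j$ under the weights $\beta^j/(j(j-1))$, so it increases strictly from $2$ to $\infty$. Hence the minimum is attained at the unique solution $\beta_h$ of $g(\beta)=h$. In terms of $\xi_h\triangleq-\ln(1-\beta_h)$, this reads
\begin{equation}
\frac{\xi_h}{h}=1-\frac{\xi_h}{e^{\xi_h}-1} \; ,
\qquad
\tau_h=\frac{\xi_h}{h\,(1-e^{-\xi_h})^{h-1}} \; .
\label{eq:xi}
\end{equation}
This is the formula for the orientability threshold of random $h$-uniform hypergraphs~\cite{DGMMPR10,FP12}. All our constructions use the following result as a building block.

\begin{theorem}[Theorem~1.1 in~\cite{Wal21}, case $\ell=1$]
\label{thm:walzer}
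Fix $h\ge3$ and $0<\tau<\tau_h$. There are distributions $\cD_{n,\tau}$ on the $h$-subsets of $[n]$ such that an IBF with design $\cD_{n,\tau}$ and $\lfloor\tau n\rfloor$ elements is fully extracted w.h.p.\ as $n\to\infty$.
\end{theorem}

The next lemma contains the numerical fact that separates $h\ge3$ from $h=2$.

\begin{lemma}
\label{lem:constants}
For every $h\ge3$, we have $1-\beta_h^h\le5/16$. Moreover, $\tau_h\to1$ as $h\to\infty$.
\end{lemma}
\begin{proof}
Since $g(0.883)=2.997\ldots<3$, we have $\beta_h>0.883$ and $\xi_h>2$ for all $h\ge3$. In particular, $\beta_3^3>0.688>11/16$. From $\xi_h>2$ we get $\xi_h/(e^{\xi_h}-1)<1/3$, so $\xi_h>2h/3$ by~\eqref{eq:xi}. For $h\ge4$, it follows that $1-\beta_h^h\le he^{-\xi_h}\le4e^{-8/3}<5/16$. Finally, $\xi_h/h\le\tau_h\le1$, and $\xi_h/h\to1$ by~\eqref{eq:xi}.
\end{proof}

\subsection{Coloops of the state matrix}

The \emph{state matrix} $X_f$ of an IBF~\cite{KS20} is the $N\times f$ matrix whose columns are the indicator vectors of the cell sets of the stored elements. Our bounds hold in greater generality. A \emph{linear design} is a finitely supported distribution $\mu$ on $\ff^N$, where $\ff$ is any field, and $X_f$ then consists of $f$ independent columns drawn from $\mu$. It has degree at most $h$ if these columns have weight at most $h$. We write $K_f\triangleq K(X_f)$.

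For an IBF, we always have
\begin{equation}
Y_f\le K_f \; .
\label{eq:YK}
\end{equation}
Indeed, when an element is extracted from a cell, all other elements of that cell were extracted earlier. By induction, every linear dependence has coefficient zero on every extracted column.

{\bf Remark:} Suppose that the $j$-th element carries a value $z_j\in\ff$ and that the cells hold $X_f\bz$. Then $z_j$ is determined by $X_f$ and $X_f\bz$ exactly when column $j$ is a coloop. Thus $K_f$ also limits a decoder that is given the state matrix and solves for the values by Gaussian elimination.
\medskip

For $B\subseteq X$, the coloops of $X$ that lie in $B$ are linearly independent modulo $\Span(X\setminus B)$. Therefore
\begin{equation}
\#\{\text{coloops of $X$ in $B$}\}\le r(X)-r(X\setminus B)\le\card{B} \; .
\label{eq:drop}
\end{equation}
The second inequality is an equality if and only if all the members of $B$ are coloops.

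For an integer $j\ge1$, let $\rho(j)$ be the probability that a column drawn from $\mu$ is outside the span of $j-1$ other independent columns. For real $x>0$, put $\rho(x)\triangleq\rho(\lceil x\rceil)$. The function $\rho$ is non-increasing, and
\begin{equation}
\Ex K_f=f\rho(f) \; ,\qquad
\Ex\, r(X_f)=\sum_{j=1}^{f}\rho(j) \; ,\qquad
\int_0^\infty\rho(x)\,dx\le N \; .
\label{eq:area}
\end{equation}
The last relation holds because the rank is at most $N$. It is a form of the area theorem~\cite{AKB04}.

We control the upper tail of $K_f$ through ranks, which are concentrated. For an integer $s\ge2$, put
\[
\delta_s(N)\triangleq(s+1)\exp\left(-\frac{N}{3s^4}\right).
\]

\begin{lemma}
\label{lem:tail}
For every linear design, every $f\ge1$ and every integer $s\ge2$, with probability at least $1-\delta_s(N)$,
\[
K_f\le f\,\rho\big((1-1/s)f\big)+2N/s \; .
\]
\end{lemma}
\begin{proof}
Divide the columns of $X=X_f$, by position, into $s$ blocks $B_1,\ldots,B_s$ of size at most $\lceil f/s\rceil$. By~\eqref{eq:drop},
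\begin{equation}
K_f\le\sum_{i=1}^{s}\big(r(X)-r(X\setminus B_i)\big) \; .
\label{eq:blocks}
\end{equation}
The $i$-th term has expectation $\sum_{j=f-\card{B_i}+1}^{f}\rho(j)\le\card{B_i}\rho((1-1/s)f)$. So the sum has expectation at most $f\rho((1-1/s)f)$.

A non-negative function $Q$ of independent variables is \emph{self-bounding} if there are functions $Q_j$, where $Q_j$ does not depend on the $j$-th variable, such that $0\le Q-Q_j\le1$ and $\sum_j(Q-Q_j)\le Q$. For such a function, each of the events $Q\ge\Ex Q+t$ and $Q\le\Ex Q-t$ has probability at most $\exp(-t^2/(2\Ex Q+2t/3))$~\cite[Theorem~6.12]{BLM13}. The rank is self-bounding: deleting a column lowers it by one if the column is a coloop and by zero otherwise, and $K(X)\le r(X)$.

Apply this with $t=N/s^2$ to the upper tail of $r(X)$ and to the lower tails of the $s$ ranks $r(X\setminus B_i)$. All the means are at most $N$. Except with probability $\delta_s(N)$, the sum in~\eqref{eq:blocks} exceeds its expectation by at most $2st=2N/s$.
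\end{proof}

\subsection{Rank argument}

Let $\cV\subseteq\ff^N$ be finite, and let $w:\cV\to[0,\infty)$. The \emph{Poisson matrix} $X(w)$ contains, independently for each $\bv\in\cV$, a Poisson number of copies of $\bv$ with mean $w_\bv$. We write $\card{w}\triangleq\sum_\bv w_\bv$. We use two elementary identities for a Poisson variable $J$ with mean $\lambda$ and a function $\psi$ of at most linear growth:
\begin{equation}
\frac{d}{d\lambda}\Ex\,\psi(J)=\Ex\big[\psi(J+1)-\psi(J)\big] \; ,
\qquad
\Ex\big[J\psi(J-1)\big]=\lambda\,\Ex\,\psi(J) \; .
\label{eq:poisson}
\end{equation}

The first step is a bound on the rank. What it implies for full extraction is already known~\cite{Xu26}. We include a proof, by interpolation in the style of~\cite{Mon05,Mou21}, because we need an inequality for all $w$ with no error term.

\begin{lemma}
\label{lem:rank}
If all the vectors in $\cV$ have weight at most $h$, then for every $w$ and every $0<\beta<1$,
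\[
\Ex\, r(X(w))\le\varphi(\beta)N+(1-\beta^h)\card{w} \; .
\]
\end{lemma}
\begin{proof}
For $S\subseteq[N]$, let $X[S]$ be the number of columns of $X$ with support inside $S$, and put $\exc(X)\triangleq\max_S(X[S]-\card{S})$. The columns supported in $S$ have rank at most $\card{S}$, so
\begin{equation}
r(X)\le\card{X}-\exc(X) \; .
\label{eq:excess}
\end{equation}
The function $S\mapsto X[S]-\card{S}$ is supermodular, so the union $M(X)$ of all its maximizers is a maximizer. Appending a column $\bv$ increases $\exc(X)$ by one if $\supp\bv\subseteq M(X)$, and leaves it unchanged otherwise. In both cases $M(X)$ is still a maximizer, and hence $M(X)\subseteq M(X+\bv)$.

For $t\in[0,1]$ and $\blam\in[0,\infty)^N$, let $X$ consist of $X(tw)$ and, independently for each $i\in[N]$, a Poisson number of copies of the $i$-th unit vector, with mean $\lambda_i$. Put $\Phi(t,\blam)\triangleq\Ex\exc(X)$ and $p_i\triangleq\Pr(i\in M(X))$. The events $i\in M(X)$ are increasing in the independent multiplicities. By the Harris inequality~\cite{Har60}, an intersection of such events has probability at least the product of their probabilities. Together with~\eqref{eq:poisson}, this gives
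\begin{equation}
\frac{\partial\Phi}{\partial\lambda_i}=p_i \; ,
\qquad
\frac{\partial\Phi}{\partial t}=\sum_{\bv}w_\bv\Pr\big(\supp\bv\subseteq M(X)\big)\ge\sum_{\bv}w_\bv\prod_{i\in\supp\bv}p_i \; ,
\label{eq:derivatives}
\end{equation}
where the derivatives are one-sided on the boundary.

Fix $\varepsilon>0$, and let
\[
D(t,\blam)\triangleq\Phi(t,\blam)-t\big(\beta^h\card{w}-\varepsilon\big)-\beta\sum_i\lambda_i \; .
\]
Taking $S=[N]$ shows that $\Phi\ge\sum_i\lambda_i-N$. Since $\beta<1$, the function $D$ attains its minimum on $[0,1]\times[0,\infty)^N$. At a minimum point we have $\partial D/\partial\lambda_i\ge0$, that is, $p_i\ge\beta$ for all $i$. Then~\eqref{eq:derivatives} gives $\partial D/\partial t\ge\varepsilon$ at this point, which forces $t=0$. For $t=0$ only unit vectors are present, and
\[
D(0,\blam)=\sum_i\big(\lambda_i-1+e^{-\lambda_i}-\beta\lambda_i\big)\ge-\varphi(\beta)N \; ,
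\]
because each term is smallest when $e^{-\lambda_i}=1-\beta$. Therefore $D(1,\mathbf{0})\ge-\varphi(\beta)N$. Letting $\varepsilon\to0$, we obtain $\Ex\exc(X(w))\ge\beta^h\card{w}-\varphi(\beta)N$. The lemma follows from~\eqref{eq:excess}.
\end{proof}

\subsection{From the rank to the coloops}

Applied directly, Lemma~\ref{lem:rank} says nothing about a heavily overloaded IBF, since its right-hand side exceeds $N$ when $\card{w}$ is large. We will apply it to a different intensity, in which the overloaded part of the matrix is replaced by a few copies of a basis of that part.

We first define the overloaded part. For an integer $\gamma\ge1$, the function $Z\mapsto\card{Z}-\gamma\,r(Z)$ on the subfamilies of $X$ is supermodular. Hence the intersection $Z_\gamma(X)$ of all its maximizers is a maximizer. These sets belong to the principal partition of $X$~\cite{Fuj09}. Put
\[
m_\gamma(X)\triangleq r(Z_\gamma(X)) \; ,
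\qquad
u_\gamma(X)\triangleq\#\big\{\bx\in X \;:\; \bx\notin\Span Z_\gamma(X-\bx)\big\} \; .
\]

\begin{lemma}
\label{lem:dense}
For every matrix $X$, we have $m_1\ge m_2\ge\cdots$ and $r(X)=K(X)+m_1$. Moreover, for every $\gamma\ge1$,
\begin{equation}
u_\gamma\le K(X)+\sum_{i=1}^{\gamma}(i+1)(m_i-m_{i+1}) \; .
\label{eq:u}
\end{equation}
\end{lemma}
\begin{proof}
By~\eqref{eq:drop} and its equality case, $Z$ maximizes $\card{Z}-r(Z)$ if and only if $X\setminus Z$ consists of coloops. Thus $\card{X}-\card{Z_1}=K(X)$ and $r(X)=K(X)+m_1$. Comparing $Z_i$ and $Z_{i+1}$ in the two maximization problems that define them gives
\[
i\,(m_i-m_{i+1})\le\card{Z_i}-\card{Z_{i+1}}\le(i+1)(m_i-m_{i+1}) \; .
\]
Hence $m_i\ge m_{i+1}$, and $\card{X}-\card{Z_{\gamma+1}}$ is at most the right-hand side of~\eqref{eq:u}. It remains to show that no column of $Z\triangleq Z_{\gamma+1}(X)$ is counted by $u_\gamma$.

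Let $\bx\in Z$ and $Z'\triangleq Z_\gamma(X-\bx)$, and suppose that $\bx\notin\Span Z'$. Then $\Delta\triangleq r(Z\cup Z')-r(Z')\ge1$. Comparing $Z'$ with $(Z\cup Z')-\bx$, which is a subfamily of $X-\bx$, we get
\[
\card{Z\setminus Z'}-1\le\gamma\Delta \; .
\]
On the other hand, $Z\cap Z'$ does not contain $\bx$. It is therefore a proper subfamily of $Z$, and it is not a maximizer for the parameter $\gamma+1$. Using the submodularity of the rank, we get
\[
\card{Z\setminus Z'}>(\gamma+1)\big(r(Z)-r(Z\cap Z')\big)\ge(\gamma+1)\Delta\ge\gamma\Delta+1 \; .
\]
The last two displays contradict each other.
\end{proof}

The next lemma makes no assumption on the weights of the vectors.

\begin{lemma}
\label{lem:transfer}
Let $0<\sigma\le5/16$, and suppose that $\Ex\, r(X(w))\le C+\sigma\card{w}$ for all $w:\cV\to[0,\infty)$. Then, for all such $w$,
\[
\Ex\, K(X(w))\le\frac{C}{1-\sigma} \; .
\]
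\end{lemma}
\begin{proof}
Fix $w$, and write $X=X(w)$. Put $\theta\triangleq\sigma(1+\ln(1/\sigma))$. This quantity increases with $\sigma$ on $(0,1]$, and $\ln(16/5)<6/5$, so $\theta\le11/16$.

We claim that every subspace $U$ spanned by vectors from $\cV$ satisfies
\begin{equation}
\Ex\, r(X)\le C+\sigma\sum_{\bv\notin U}w_\bv+\theta\dim U \; .
\label{eq:subspace}
\end{equation}
Choose a basis of $U$ inside $\cV$. Define $w'$ to be equal to $w$ outside $U$, to $\ln(1/\sigma)$ on the basis vectors, and to zero on the rest of $U$. Couple $X$ and $X(w')$ so that they have the same columns outside $U$. Then $X$ is spanned by $X(w')$ together with the basis vectors that are absent from $X(w')$. Each basis vector is absent with probability $\sigma$. Hence
\[
\Ex\, r(X)\le\Ex\, r(X(w'))+\sigma\dim U\le C+\sigma\card{w'}+\sigma\dim U \; ,
\]
which is~\eqref{eq:subspace}.

The left-hand side of~\eqref{eq:subspace} is a number that does not depend on $U$. We may therefore average the right-hand side over a random $U$, and we give $U$ the distribution of $\Span Z_\gamma(X)$. By the second identity in~\eqref{eq:poisson}, applied to the multiplicity of each $\bv$,
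\[
\sum_{\bv}w_\bv\Pr\big(\bv\notin\Span Z_\gamma(X)\big)=\Ex\, u_\gamma(X) \; .
\]
Thus, for every $\gamma\ge1$,
\begin{equation}
\Ex\, r(X)\le C+\Ex\big[\sigma u_\gamma+\theta m_\gamma\big] \; .
\label{eq:gamma}
\end{equation}

We combine the cases $\gamma=1,2,3$ with the weights $\frac12,\frac14,\frac14$. By Lemma~\ref{lem:dense}, the weighted sum of the expressions $\sigma u_\gamma+\theta m_\gamma$ is at most
\[
\sigma K(X)+\Big(2\sigma+\frac{\theta}{2}\Big)(m_1-m_2)+\Big(\frac{3\sigma}{2}+\frac{3\theta}{4}\Big)(m_2-m_3)+(\sigma+\theta)(m_3-m_4)+\theta m_4 \; .
\]
The last four coefficients are at most $\frac{31}{32}$, $\frac{63}{64}$, $1$ and $\frac{11}{16}$, respectively. They multiply non-negative numbers whose sum is $m_1$. The whole expression is therefore at most
\[
\sigma K(X)+m_1=r(X)-(1-\sigma)K(X) \; .
\]
Now~\eqref{eq:gamma} gives $\Ex\, r(X)\le C+\Ex\, r(X)-(1-\sigma)\Ex K(X)$, as required.
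\end{proof}

\subsection{Success probability for partial extraction}

We now obtain the first main result.

\begin{theorem}
\label{thm:main}
Let $h\ge3$. For every $N$, every linear design of degree at most $h$ on $N$ cells, and every $f\ge1$,
\begin{equation}
\Ex K_f\le\tau_hN+\sqrt{N}\big(1+\sqrt{\ln N}\big) \; .
\label{eq:mean}
\end{equation}
Moreover, for every integer $s\ge2$,
\begin{equation}
\Pr\big(K_f>(\tau_h+5/s)N\big)\le(s+1)\exp\left(-\frac{N}{3s^4}\right).
\label{eq:strong}
\end{equation}
For an IBF, both bounds hold with $Y_f$ in place of $K_f$.
\end{theorem}
\begin{proof}
Let $\cV$ be the support of the design $\mu$. By Lemmas~\ref{lem:constants} and~\ref{lem:rank}, we may apply Lemma~\ref{lem:transfer} with $\sigma=1-\beta_h^h$ and $C=\varphi(\beta_h)N$. It gives
\begin{equation}
\Ex\, K(X(w))\le\tau_hN\qquad\text{for all } w \; .
\label{eq:exact}
\end{equation}

Put $y\triangleq\Ex K_f=f\rho(f)$, so that $y\le\min\{f,N\}\le\sqrt{fN}$. If $f\le\ln N$, then~\eqref{eq:mean} is trivial. Otherwise, let $\eta\triangleq\sqrt{(\ln N)/f}<1$, and let $J$ be an independent Poisson variable with mean $\lambda=(1-\eta)f$. The Chernoff bound gives $\Pr(J\ge f)\le e^{-\eta^2f/2}=N^{-1/2}$. The matrix $X_J$ is the Poisson matrix $X(\lambda\mu)$. By~\eqref{eq:exact}, \eqref{eq:area}, \eqref{eq:poisson} and the monotonicity of $\rho$,
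\[
\tau_hN\ge\Ex K_J=\lambda\,\Ex\,\rho(J+1)\ge(1-\eta)\big(1-N^{-1/2}\big)\,y \; .
\]
Hence $y-\tau_hN\le\eta y+y/\sqrt{N}\le\sqrt{N\ln N}+\sqrt{N}$, which is~\eqref{eq:mean}.

For~\eqref{eq:strong}, we may assume that $N\ge3s^4\ge48$, since otherwise its right-hand side exceeds one. Then $1+\sqrt{\ln N}\le(3N)^{1/4}$, so the error term in~\eqref{eq:mean} is at most $N/s$. Let $j\triangleq\lceil(1-1/s)f\rceil$. Using $j\rho(j)\le N$, and then~\eqref{eq:mean} for $j$ columns, we get
\[
f\rho(j)\le\frac{s}{s-1}\,j\rho(j)\le j\rho(j)+\frac{2N}{s}\le\tau_hN+\frac{3N}{s} \; .
\]
Lemma~\ref{lem:tail} now yields~\eqref{eq:strong}. The statement about $Y_f$ follows from~\eqref{eq:YK}.
\end{proof}

\begin{corollary}
\label{cor:rate}
Fix $h\ge3$, $\alpha>0$ and $0<R\le1$. Let $f=\lfloor\alpha N\rfloor$ and $N\to\infty$.
\begin{enumerate}
\item If $R>\tau_h/\alpha$, then every design of degree at most $h$ achieves extraction rate at least $R$ with probability at most $e^{-\Omega(N)}$.
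\item If $R<\tau_h/\alpha$, then some designs of degree at most $h$ achieve extraction rate at least $R$ w.h.p.
\end{enumerate}
\end{corollary}
\begin{proof}
The first part is~\eqref{eq:strong} with $5/s<\alpha R-\tau_h$. In the second part, the case $\alpha<\tau_h$ is Theorem~\ref{thm:walzer}. Otherwise, choose $q$ and $\tau$ with $\alpha R<\alpha q<\tau<\tau_h$, so that $q<1$. Skip each element with probability $1-q$, and otherwise draw its cells from $\cD_{N,\tau}$. W.h.p., the number of elements kept is between $Rf$ and $\tau N$, and by Theorem~\ref{thm:walzer} all of them are extracted.
\end{proof}

Thus, for $h\ge3$, no way of overloading an IBF is asymptotically better than sampling the elements and extracting the sample in full.

{\bf Remark:} The restriction $h\ge3$ is necessary. For $h=2$, we have $\inf_\beta\varphi(\beta)/\beta^2=1/2$, and Lemma~\ref{lem:rank} still holds. However, assign each of $f=0.6N$ elements to two uniformly random cells. The elements that are not extracted form the $2$-core of a random graph. W.h.p.\ it has $(x^2+o(1))f$ edges, where $x\approx0.314$ is the positive solution of $x=1-e^{-1.2x}$~\cite{JL07}. Hence about $0.541N$ elements are extracted. This also shows that Lemma~\ref{lem:transfer} fails for $\sigma$ close to one.

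\section{Iterative set reconciliation}
\label{sec:iterative}

\subsection{Adaptive protocols}

The following is the iterative protocol of~\cite{KS20}, with general designs and without its termination test.

\begin{protocol}
\label{pr:iterative}
In round $i=1,2,\ldots$, the parties $A$ and $B$ do the following.
\begin{enumerate}
\item They draw fresh hash functions according to a design $\mu_i$ on $N$ cells.
\item $A$ sends the IBF of its set. $B$ subtracts its own IBF, so that the common elements cancel, and runs $\Extract()$.
\item Every extracted element is given to the party that lacks it, and the IBFs are discarded.
\end{enumerate}
\end{protocol}

We call the protocol \emph{adaptive} if $\mu_i$ may depend on $i$ and on the whole past, including the current size of the difference. We call it \emph{stationary} if all the $\mu_i$ are equal, as they are in~\cite{KS20}.

Fix a number of rounds $k$. An overhead $c$ is \emph{achievable} if there are designs on $N=\lceil cd\rceil$ cells, which may depend on $d$, that reconcile a difference of size $d$ within $k$ rounds w.h.p.\ as $d\to\infty$. Let $\cad(h,k)$ and $\cst(h,k)$ be the infima of the achievable overheads for adaptive and stationary protocols of degree at most $h$. We write $h=\infty$ when the degree is unrestricted.

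\begin{theorem}
\label{thm:adaptive}
For all $h\ge3$ and $k\ge1$, we have $\cad(h,k)=1/(k\tau_h)$. Also, $\cad(\infty,k)=1/k$.
\end{theorem}
\begin{proof}
Apply~\eqref{eq:strong} to each round, conditionally on the past. With probability at least $1-k\delta_s(N)$, at most $k(\tau_h+5/s)N$ elements are extracted in total. If $kc\tau_h<1$, and $s$ and $d$ are large, this is less than $d$.

If $kc\tau_h>1$, choose $\tau<\tau_h$ with $kc\tau>1$. When $j$ rounds remain, keep each element with probability $1/j$, and draw its cells from $\cD_{N,\tau}$. By induction on the rounds, w.h.p.\ each round keeps $(1+o(1))d/k\le\tau N$ elements and extracts all of them. The last round skips no element, so the reconciliation is complete.

For $h=\infty$, use $Y_f\le N$ for the lower bound and $\tau_h\to1$ for the upper bound.
\end{proof}

\subsection{Stationary protocols}

A stationary design has to be useful at all the loads that occur during the protocol, and by~\eqref{eq:area} these loads share a total area of $N$. Roughly, a round that extracts $y$ out of $f$ elements needs $\rho\ge y/f$ on an interval of length $y$, and so it uses an area of $y^2/f$. The next lemma minimizes the sum of these areas. Define
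\begin{equation}
a_0\triangleq2 \; ,\qquad a_k\triangleq a_{k-1}-a_{k-1}^2/4\quad(k\ge1) \; .
\end{equation}
This sequence is positive and strictly decreasing, and $a_1=1$.

\begin{lemma}
\label{lem:sequence}
Let $k\ge1$ and $f_0\ge f_1\ge\cdots\ge f_k=0$. Then, with the convention $0/0=0$,
\[
\sum_{i=0}^{k-1}\frac{(f_i-f_{i+1})^2}{f_i}\ge a_kf_0 \; .
\]
Moreover, $ka_k$ increases to $4$ as $k\to\infty$.
\end{lemma}
\begin{proof}
The inequality is clear if $k=1$ or $f_0=0$. Otherwise, write $f_1=(1-q)f_0$. By induction on $k$, the sum is at least
\[
f_0\big(q^2+a_{k-1}(1-q)\big)=f_0\big((q-a_{k-1}/2)^2+a_k\big)\ge a_kf_0 \; .
\]
Next, $b_k\triangleq4/a_k$ satisfies $b_1=4$ and $b_{k+1}=b_k+1+1/(b_k-1)$. Hence $b_k\ge k+3$, and then $b_k=k+O(\log k)$. So $ka_k\to4$. Finally, $a_{k+1}/a_k=1-1/b_k>k/(k+1)$.
\end{proof}

\begin{theorem}
\label{thm:stationary}
For all $h\ge3$ and $k\ge1$,
\[
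a_k=\cst(\infty,k)\le\cst(h,k)\le a_k/\tau_h \; .
\]
For fixed $c<a_k$, every stationary protocol with $N=\lceil cd\rceil$ cells finishes within $k$ rounds with probability at most $e^{-\Omega(d)}$.
\end{theorem}
\begin{proof}
\emph{Lower bound.} Let $c<a_k$, and fix $s$ so large that $c\,\big(\frac{s}{s-1}+\frac{2k}{s}\big)<a_k$. Let $f_i$ be the size of the difference after $i$ rounds, and put $y_i\triangleq f_i-f_{i+1}$. The function $\rho$ is the same in all the rounds. Apply Lemma~\ref{lem:tail} and~\eqref{eq:YK} to each round, conditionally on the past. With probability at least $1-k\delta_s(N)$, every $i<k$ with $f_i>0$ satisfies $y_i\le f_i\rho((1-1/s)f_i)+2N/s$. We multiply by $y_i/f_i\le1$ and use the monotonicity of $\rho$:
\[
\frac{y_i^2}{f_i}\le y_i\,\rho\big((1-1/s)f_i\big)+\frac{2N}{s}\le\int_{f_{i+1}}^{f_i}\rho\big((1-1/s)x\big)\,dx+\frac{2N}{s} \; .
\]
If in addition $f_k=0$, then summing over $i$ and using Lemma~\ref{lem:sequence} and~\eqref{eq:area} gives
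\[
a_kd\le\Big(\frac{s}{s-1}+\frac{2k}{s}\Big)N \; .
\]
This is false for large $d$. Hence $\Pr(f_k=0)\le k\delta_s(N)=e^{-\Omega(d)}$.

\emph{Construction.} Let $c>a_k/\tau_h$. Choose $\tau<\tau_h$ and $\varepsilon>0$ such that $(1+\varepsilon)^ka_k/\tau<c$. We follow the equality case of Lemma~\ref{lem:sequence}. Put $q_{k+1}\triangleq0$ and $d_k\triangleq d$, and for $j\in[k]$ put
\[
q_j\triangleq a_{j-1}/2 \; ,\qquad\pi_j\triangleq q_j-q_{j+1} \; ,\qquad d_{j-1}\triangleq(1-q_j)d_j \; .
\]
Since $1=q_1>q_2>\cdots>q_k>0$, the numbers $\pi_j$ are positive and sum to one, and $0=d_0<d_1<\cdots<d_k$. From $a_{j-1}=2q_j$ and $a_j=2q_j-q_j^2$, we get $a_jd_j-a_{j-1}d_{j-1}=q_j^2d_j$. Summation by parts then gives
\begin{equation}
\sum_{j=1}^{k}\pi_jd_j=\sum_{j=1}^{k}q_j(d_j-d_{j-1})=\sum_{j=1}^{k}q_j^2d_j=a_kd \; .
\label{eq:size}
\end{equation}

Form $k$ disjoint layers of cells, where layer $i$ has $n_i\triangleq\lceil(1+\varepsilon)^k\pi_id_i/\tau\rceil$ cells. By~\eqref{eq:size}, they fit into $N$ cells for large $d$. In the design, an element chooses layer $i$ with probability $\pi_i$, and then draws $h$ cells of that layer from $\cD_{n_i,\tau}$.

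We claim that, w.h.p., at most $(1+\varepsilon)^{k-j}d_j$ elements are left when $j$ rounds remain. This holds for $j=k$. Assume it for some $j\ge1$. By the law of large numbers, in the next round w.h.p.\ each layer $i$ receives at most $(1+\varepsilon)^{k-j+1}\pi_id_j$ elements. For $i\ge j$, this is at most $\tau n_i$, so by Theorem~\ref{thm:walzer} these layers are fully extracted w.h.p. Since $\sum_{i<j}\pi_i=1-q_j$, the other layers hold at most $(1+\varepsilon)^{k-j+1}d_{j-1}$ elements. This proves the claim for $j-1$.

For $j=0$, the claim says that no element is left. Hence $\cst(h,k)\le a_k/\tau_h$. Since $\tau_h\to1$, we also get $\cst(\infty,k)\le a_k$.
\end{proof}

For example, for $k=2$ each element chooses one of two layers with equal probability. The layers have about $d/(2\tau_h)$ and $d/(4\tau_h)$ cells. The first round empties the larger layer, and the second round empties both.

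{\bf Remark:} The uniform design needs exponentially many rounds in $d/N$. Suppose that $N\le d/4$ and $d/2\le f\le d$. If $Y_f\ge y$, then $y\le N$, and the first $y$ extracted elements come from $y$ cells that contain no other element. An element avoids $y$ given cells with probability at most $e^{-hy/N}$, and $f-y\ge d/4$. Therefore
\[
\Pr(Y_f\ge y)\le\binom{N}{y}\binom{d}{y}e^{-hyd/(4N)}\le\Big(\frac{e^2Nd}{y^2}\,e^{-hd/(4N)}\Big)^{y} \; .
\]
For $y=\lceil d\,e^{1-hd/(8N)}\rceil$, this is at most $4^{-y}$. So, for a fixed overhead $c<1/4$, even halving the difference takes w.h.p.\ at least $\frac12e^{h/(8c)-1}$ rounds. By Theorem~\ref{thm:stationary}, a layered design of the same degree and size finishes w.h.p.\ within $\lceil4/(c\tau_h)\rceil$ rounds.

\section{Numerical results}
\label{sec:numerical}

Table~\ref{tbl:cells} compares two costs, in cells per extracted element. The first is the overhead $c_h$ that the uniform design needs for full extraction~\cite{GM11,KS20}. The second is the smallest cost of any design of degree at most $h$, whether the extraction is full or partial.

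\renewcommand{\arraystretch}{1.3}
\begin{table}[htbp]
\caption{Asymptotic number of cells per extracted element.}
\label{tbl:cells}
\begin{center}
\begin{tabular}{l | c c c c c}
\hline
$h$ & 3 & 4 & 5 & 6 & 7 \\
\hline
$c_h$ (uniform design, full extraction) & $1.222$ & $1.295$ & $1.425$ & $1.570$ & $1.721$ \\
$1/\tau_h$ (optimum over all designs and loads) & $1.089$ & $1.024$ & $1.008$ & $1.003$ & $1.001$ \\
\hline
\end{tabular}
\end{center}
\end{table}

Table~\ref{tbl:rounds} shows the total number of cells sent in $k$ rounds, divided by $d$. An adaptive protocol can spread its communication over any fixed number of rounds at no asymptotic cost. With unrestricted degree, a stationary protocol already pays $50\%$ more for two rounds than for one.

\begin{table}[htbp]
\caption{Asymptotic total communication $kN/d$ in Protocol~\ref{pr:iterative}.}
\label{tbl:rounds}
\begin{center}
\begin{tabular}{l | c c c c c c c}
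\hline
$k$ & 1 & 2 & 3 & 4 & 5 & 10 & $\to\infty$ \\
\hline
Adaptive, $h=3$ (optimum) & $1.089$ & $1.089$ & $1.089$ & $1.089$ & $1.089$ & $1.089$ & $1.089$ \\
Stationary, $h=\infty$ (optimum) & $1$ & $1.5$ & $1.828$ & $2.066$ & $2.249$ & $2.778$ & $4$ \\
Stationary, $h=3$ (upper bound) & $1.089$ & $1.634$ & $1.992$ & $2.251$ & $2.450$ & $3.026$ & $4.358$ \\
\hline
\end{tabular}
\end{center}
\end{table}

All the entries are limits for large $N$. We did not optimize the error terms in Theorem~\ref{thm:main}, and they are not informative at the size $N=120$ that is simulated in~\cite{KS20}.

\section{Conclusions}
\label{sec:conclusions}

For independently hashed elements and $h\ge3$, the orientability threshold limits the number of elements that an IBF releases at any load, and sampling followed by spatial coupling attains this limit. For iterative reconciliation with a single design, layering reduces the number of rounds from exponential to linear in $d/N$. When the degree is unrestricted, its overhead is optimal for every fixed number of rounds.

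Two questions remain open: the optimal number of extracted elements per cell for $h=2$, and the exact value of $\cst(h,k)$ for finite $h$ and $k\ge2$. Our bounds for Protocol~\ref{pr:iterative} rely on the IBFs being discarded after each round. They do not apply to protocols that decode old and new cells jointly~\cite{YGA24,Wu26}.

\end{document}
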